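# From Graphs to Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this note is to give a short proof of Icard's theorem that every computably enumerable directed graph without self-loops is the causal graph of a program. The program copies values along the edges and stops at the first change. We also show that the same graphs are exactly the causal graphs of probabilistic programs that halt almost surely under every intervention, and that without the halting assumption this probabilistic characterization fails.

## 1 Motivation

On an interventionist view, one variable directly causes another when changing the first can change the second while everything else is held still [5]. Icard [4] applied this idea to the variables of a Turing machine and asked which graphs result. His answer, the main expressivity result of that paper (Prop. 2 there), is that every computably enumerable (c.e.) graph occurs. Cycles and infinite degrees are allowed. Self-loops are excluded by the very definition of direct cause.

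For finite systems of equations the corresponding fact is familiar: let each variable be the disjunction of its parents (see, e.g., [1]). A program faces a further difficulty. It produces an output only by halting, and it may have infinitely many edges to process. Anything that affects when it stops is therefore liable to become a cause.

**Example 1.** The proof sketch in [4], the only earlier argument we know of, has the program locate the first two non-zero variables. The value of the earlier one selects a direction: backward if it is 1, forward otherwise. The program waits for that edge to be enumerated, copies along it, and halts.

Try this on the chain $X_0\to X_1\to X_2$. Leave $X_2$ free with initial value 1, as in that sketch. Hold $X_1$ at 2 and $X_3,X_4,\ldots$ at 0. If $X_0$ is held at 0, the program selects the second edge and ends with $X_2=2$. If $X_0$ is held at 2, it selects the first edge and ends with $X_2=1$. We obtain an unwanted arrow $X_0\to X_2$. If instead the free variable starts at 0, as the definitions in [4] prescribe, it is never selected, and the intended arrows are lost.

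The remedy is to dispense with selecting an edge. We try them all and stop when one has an effect. This removes the search for non-zero variables, the coding of directions, and the case distinction on the order of indices. The verification reduces to a single formula for the output.

The ingredients have precedents. Copying along enumerated edges, and running forever by default, come from [4]. Testing whether a write has taken effect is a device of Ibeling and Icard [2], who used it in a completeness proof for conditional logic. The function our program computes is a many-valued version of the disjunction mentioned above. The contribution here is their combination, and no result from these sources is assumed.

We treat deterministic programs first, and then turn to probabilistic ones.

## 2 Realizing Graphs by Programs

We use the setting of [4]. A *program* is a Turing machine with a tape reserved for natural-number-valued variables $X_0,X_1,\ldots$, all initially 0. Auxiliary computation takes place on a work tape.

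**Definition 1** (Intervention). An *intervention* assigns values, only finitely many of them non-zero, to a computable set of variables. The intervened program gives those variables their assigned values and then runs as before, except that writes to them have no effect. An *$m$-context* is an intervention $\mathbf{x}=\{x_i\}_{i\neq m}$ on all variables other than $X_m$.

Given a program, write $f_m(\mathbf{x})$ for the final value of $X_m$ in the $m$-context $\mathbf{x}$. It is undefined if the run does not halt.

**Definition 2.** We call $X_k$ a *direct cause* of $X_m$, and write $X_k\to X_m$, if there are $m$-contexts $\mathbf{x}$ and $\mathbf{y}$, agreeing on all variables other than $X_k$, such that $f_m(\mathbf{x})$ and $f_m(\mathbf{y})$ are defined and different. The program's *causal graph* is $\{\langle k,m\rangle : X_k\to X_m\}$.

When $k=m$ the two contexts coincide, so $X_m\to X_m$ never holds. Accordingly, a *graph* will always mean a set $A\subseteq\mathbb{N}\times\mathbb{N}$ containing no pair $\langle m,m\rangle$.

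### 2.1 Copying Until Something Changes

**Proposition 1** (stated in [4]). Each c.e. graph $A$ is the causal graph of a deterministic program $\mathsf{T}_A$.

*Proof.* Fix an enumerator for $A$ that runs forever, idling if it has no more pairs to list. Let $\mathsf{T}_A$ be this program:[^1]

```
for each pair <i,j> listed by the enumerator:
    X_j := X_i
    if the value of X_j has changed then halt
```

Run it in an $m$-context $\mathbf{x}$. A pair $\langle i,j\rangle$ with $j\neq m$ changes nothing, since $X_j$ is held fixed. As $X_m$ starts at 0, a pair $\langle i,m\rangle$ changes nothing if $x_i=0$, and otherwise sets $X_m$ to $x_i$ and ends the run. Hence

$$
f_m(\mathbf{x})=x_i\quad\text{for the first listed pair }\langle i,m\rangle\text{ with }x_i\neq 0, \tag{1}
$$

and $f_m(\mathbf{x})$ is undefined if there is no such pair.

If $\langle k,m\rangle\notin A$, then $x_k$ plays no part in (1), so $X_k\not\to X_m$. If $\langle k,m\rangle\in A$, hold $X_k$ at 1 or at 2, and all the other fixed variables at 0. By (1) the outputs are 1 and 2, respectively, so $X_k\to X_m$. □

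[^1]: In machine terms, each pass reads the values $a$ of $X_i$ and $b$ of $X_j$ onto the work tape, issues the finitely many writes that would turn the numeral for $b$ into that for $a$, and then rereads $X_j$ and compares it with $b$. The pass terminates whether or not the writes take effect.

Notice that a non-parent of $X_m$ affects neither the value of $f_m$ nor whether it is defined. The proposition therefore holds, with the same proof, if Def. 2 is read as counting a defined and an undefined output as different.

**Example 2.** Return to the chain of Example 1, with $X_2$ free. The pair $\langle 0,1\rangle$ can no longer end the run, because $X_1$ cannot change. The program outputs $x_1$ if $x_1\neq0$ and otherwise runs forever, whatever the value of $X_0$.

The remaining claims of [4] about deterministic causal graphs follow quickly. The semi-decision procedure below is the one given there.

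**Proposition 2.** The causal graphs of deterministic programs are exactly the c.e. graphs. Whether $X_k\to X_m$ holds in a given deterministic program is semi-decidable. It is undecidable even for a suitable fixed program, and also for the fixed pair $X_1,X_2$ with the program varying.

*Proof.* Contexts have finite descriptions. We can therefore dovetail the runs for all pairs of $m$-contexts agreeing off $X_k$, and accept when some pair halts with different outputs. This is uniform in the program, $k$, and $m$. In particular every causal graph is c.e., and Prop. 1 gives the converse.

Let $K$ be the halting set. If $A=\{\langle 0,n+1\rangle:n\in K\}$, then $\mathsf{T}_A$ has an undecidable graph. Next let $A_n$ be $\{\langle1,2\rangle\}$ if $n\in K$ and empty otherwise. We can compute an enumerator for $A_n$, and hence the code of $\mathsf{T}_{A_n}$, from $n$. This program has $X_1\to X_2$ exactly when $n\in K$. □

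### 2.2 A Note on Termination

Like the program in [4], ours sometimes runs forever. No proof of Prop. 1 can avoid this.

**Example 3.** Suppose a deterministic program halts under every intervention and has causal graph $\{\langle 2n,2n+1\rangle:n\in\mathbb{N}\}$. With all variables held at 0 it visits only finitely many of them. Choose $n$ so that it visits neither $X_{2n}$ nor $X_{2n+1}$. Then $f_{2n+1}=0$ in every context that is zero off $X_{2n}$, since the program takes the same steps there. Any other $(2n+1)$-context is reached from one of these by changing finitely many non-parents of $X_{2n+1}$, one at a time. All the runs halt, so none of these changes alters the output. Thus $f_{2n+1}$ is constantly 0, contradicting $X_{2n}\to X_{2n+1}$.

## 3 Adding Randomness

Now give programs access to independent fair coin flips. Write $P_m^{\mathbf{x}}(v)$ for the probability of halting with $X_m=v$ in the $m$-context $\mathbf{x}$. These probabilities may sum to less than 1. We again follow [4].

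**Definition 3.** In a probabilistic program, $X_k\to X_m$ holds if $P_m^{\mathbf{x}}\neq P_m^{\mathbf{y}}$ for some $m$-contexts $\mathbf{x},\mathbf{y}$ that agree on all variables other than $X_k$.

The program $\mathsf{T}_A$ still has graph $A$ in this sense, since its $P_m^{\mathbf{x}}$ is the point mass at the value (1), or zero if that value is undefined. But randomness also lets us secure termination with probability 1, by copying along a single random edge.

**Proposition 3.** The causal graphs of probabilistic programs that halt almost surely under every intervention are exactly the c.e. graphs.

*Proof.* Let $A$ be a c.e. graph, with an enumerator that lists at most one pair per step. The program flips coins until the first head, so choosing $t\geq1$ with probability $2^{-t}$. It runs the enumerator for $t$ steps and performs $X_j:=X_i$ if step $t$ lists a pair $\langle i,j\rangle$. In either case it then halts.

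Let $w_{ij}$ be the probability of choosing $\langle i,j\rangle$. This is positive exactly when $\langle i,j\rangle\in A$. For $v\neq0$ we have

$$
P_m^{\mathbf{x}}(v)=\sum_{i\neq m\,:\;x_i=v}w_{im},
$$

and the remaining probability falls on 0. So $x_k$ is irrelevant if $\langle k,m\rangle\notin A$. If $\langle k,m\rangle\in A$, then changing $x_k$ from 0 to 1, with all other values 0, changes $P_m^{\mathbf{x}}(1)$ from 0 to $w_{km}>0$.

Conversely, take a program that halts almost surely under every intervention. Two probability distributions on $\mathbb{N}$ differ exactly when the first exceeds the second at some point. Thus $P_m^{\mathbf{x}}\neq P_m^{\mathbf{y}}$ exactly when, for some $v$,

$$
P_m^{\mathbf{x}}(v)+\sum_{u\neq v}P_m^{\mathbf{y}}(u)>1 .
$$

Counting only runs that halt within $s$ steps gives computable rationals that increase to the left side as $s\to\infty$. The inequality is therefore semi-decidable, and dovetailing over $k,m,v$ and the admissible pairs $\mathbf{x},\mathbf{y}$ enumerates the graph. □

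A remark in [4, §3] asserts this characterization for arbitrary probabilistic programs. As we have seen, all c.e. graphs do occur there. However, Def. 3 registers differences in halting probability, and this admits other graphs too.

**Example 4.** Consider a program that tries to increment $X_1,X_2,\ldots$ in turn until some $X_j$ changes. It then halts at once if $X_0=0$. Otherwise it enumerates $K$ and halts when $j$ appears. For $m\geq1$, the result $P_m^{\mathbf{x}}$ is the point mass at 1 if $x_0=0$ or $m\in K$, and is zero otherwise. Hence, under Def. 3, $X_0\to X_m$ exactly when $m\notin K$. This graph is not c.e.

## 4 Conclusion

A test for direct causation leaves just one variable able to change. A program that stops at the first change therefore stops only on an edge into that variable, and this is all the proof of Prop. 1 requires.

The argument concerns the unrestricted programs of [4]. Later work [3] isolates a narrower class, with write-once variables and a temporal order among other conditions, that corresponds to computable structural equation models. We make no claim about which graphs arise in that class.

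## References

[1] Maximilien Gadouleau. Dynamical properties of disjunctive Boolean networks. arXiv:2104.04403, 2021.

[2] Duligur Ibeling and Thomas Icard. On the conditional logic of simulation models. In *Proc. 27th IJCAI*, 2018. arXiv:1805.02859.

[3] Duligur Ibeling and Thomas Icard. On open-universe causal reasoning. In *Proc. 35th UAI*, 2019. arXiv:1907.02170.

[4] Thomas F. Icard. From programs to causal models. In *Proc. 21st Amsterdam Colloquium*, 2017.

[5] James Woodward. *Making Things Happen: A Theory of Causal Explanation*. Oxford University Press, 2003.
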